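# One-Shot Unsupervised Learning with Optimal Memory in a Model of Cortex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papadimitriou and Vempala showed that predictive joins, formed between randomly paired items in Valiant's model of cortex, can memorize $m$ binary patterns of length $n$. Their structure settles after $O(\log n+\log m)$ presentations of each pattern. We give a synchronous algorithm, also based on random pairing, that needs one presentation, builds a hierarchy of height exactly $\lceil\log n\rceil$, and creates $O(mn/\log m)$ items instead of $O(mn)$. We show that this number of items is optimal, up to a constant factor, among online learners. Moreover, a pattern at Hamming distance $d$ from an earlier one costs only $O(d\log(2n/d))$ new items in expectation.

## 1 Introduction

People often recognize a picture they have seen only once, and they seem to memorize new material more easily when it is made of familiar parts. A computational account of memory should explain both abilities. It should also do so without a programmer who decides which parts are to be combined.

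Valiant's neuroidal model [V94] offers a setting for this question. A concept is represented by a set of idealized neurons, called an *item*, and the JOIN operation creates an item for the conjunction of two others. Papadimitriou and Vempala [PV14, PV15] introduced the *predictive join*, or PJOIN, which also sends signals down to its constituents. Their algorithm LEARN applies PJOIN to random pairs of items.

Their main result [PV14, Theorem 2] states that LEARN gives each of $m$ patterns in $\{0,1\}^n$ its own top item, and that these items stop entering new joins after $O(\log n+\log m)$ presentations of each pattern. Each presentation lasts $4\log n+(2\log n)/p$ steps, where $p$ is the rate at which a sensor fires spontaneously. Their analysis bounds the height by $O(\log n+\log m)$ and the number of items by $O(mn)$. Later work has studied threshold functions [PPV16], concept hierarchies [LM21] and classification by assemblies [DPV22]. We know of no improvement to these bounds for arbitrary patterns.

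Our main contribution is an algorithm, LEARN-ONCE, with the following guarantees. The last row assumes polynomially many presentations.

| | LEARN | LEARN-ONCE |
|---|---|---|
| Presentations until stable | $O(\log n+\log m)$ | $1$ |
| Height | $O(\log n+\log m)$ | $\lceil\log n\rceil$ |
| Total number of items | $O(mn)$ | $O(mn/\log m)$ |
| Expected new items at distance $d$ from a stored pattern | not stated | $O(d\log(2n/d))$ |
| Steps for a familiar pattern | $O(\log n+\frac{\log n}{p})$ | $O(\log n+\frac{\log n}{pn})$ |

The first two bounds are plainly optimal, and we prove that the third is too. The algorithm makes heavier use of the model's clock than LEARN is intended to, and it has one auxiliary item.

The hard part is the number of items. Logarithmic savings from tabulating short blocks are classical in circuit complexity [L56, P80], but those constructions choose which gates to combine. Here the partner in every join is random, so different patterns are cut into unrelated blocks.

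We parse each new pattern greedily into stored pieces, largest first, in the spirit of dictionary compression [ZL78]. If there are $K$ pieces, then with probability $K/n$ we ignore them and start from scratch. This rule, which buys an expensive resource with probability proportional to the current cost, is borrowed from online facility location [M01]. The key point is that the random blocks made in these fresh starts soon suffice to parse almost all patterns, whatever the input sequence.

Section 2 gives the model, and Section 3 the parsing operations. Section 4 proves the main theorem, and Section 5 the lower bound. Section 6 discusses the control that the algorithm requires.

## 2 The Model of Cortex

As in the analysis of LEARN, we work at the level of items and take the creation of joins and links to be error-free. Time is discrete, and $\log$ is to base two. We assume $n=2^L\ge2$. Other lengths are handled by adding fewer than $n$ sensors that always read zero.

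**Sensors and literals.** Each coordinate $i$ has a sensor and two items $\mathbf 0_i,\mathbf 1_i$, which we call *twin literals*. We identify a pattern with its set of $n$ literals. A sensor fires once per presentation. It does so spontaneously, with probability $p$ per step and independently of everything else, or in the step after one of its literals predicts it. Its firing makes the matching literal *active*.

**Joins.** The item $\mathrm{PJOIN}(A,B)$ is a *parent* of its *children* $A$ and $B$. A literal has level $0$, and the level of a join is one more than the larger level of its children. The *leaves* of an item are the literals below it; a literal is its own leaf. A join *fires* when both its children have fired. All other messages, including predictions, are called *signals*. Items of level $L$ are called *roots*.

**Local computation.** An item is a finite automaton that knows its level and can toss coins whose bias depends on its state. In one step it can send signals, from a constant alphabet, to all its parents and to both its children. For each signal, it perceives whether none, one, or several of its parents sent it, and likewise for its children. Items have no names and cannot address a particular neighbor.

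Twin literals can signal each other. One further item, the *hub*, exchanges signals with all roots as if it were their common parent.

**Random pairing.** The items that ask to be paired at a given step are matched uniformly at random, with one left out if their number is odd. Each matched pair gets a new PJOIN within four steps. This is the sampling of eligible items in [PV14] with sampling probability $q=1$. It is our only way of creating joins.

The algorithm knows $n$ and an upper bound $M$ on the number of patterns, with $4\le M\le 2^n$. Put $h=\lceil\log\log M\rceil\le L$. Each item will have a number of states polynomial in $\log(nM)$.

## 3 Parsing with Stored Items

Call the network *regular* if:

- the children of every join have equal levels and disjoint sets of leaves;
- every join is a root or lies below a root;
- the leaf sets of the roots are distinct patterns.

Below each root there is then a perfect binary tree. If there are at most $m$ roots, there are fewer than $mn$ joins, and each literal is a leaf of at most $m$ items of each level.

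A *parse* of a pattern $x$ is a set of items whose leaf sets partition $x$. It is represented by a mark in each member. The *trivial parse* consists of the $n$ literals of $x$. We use three operations on a pattern $x$ that has no root yet.

**BUILD($P$).** For $\ell=0,\dots,L-1$, the level-$\ell$ members of the parse $P$ ask to be paired, and each pair is replaced in $P$ by its PJOIN. The resulting root is linked with the hub.

**BORROW.** Let $d$ be the least Hamming distance from $x$ to a stored pattern. Elect a root whose pattern is at distance less than $2d$ from $x$. Return the maximal items of its tree whose leaves lie in $x$, together with the twins of its leaves outside $x$. If the election fails, return the trivial parse. This is a form of path copying, as used in persistent data structures [DSST89].

**PACK.** Start with $U=x$, the set of uncovered literals. For $\ell=h,\dots,1$:

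1. Call a level-$\ell$ item a *candidate* if all its leaves are in $U$. Two candidates are *neighbors* if they share a leaf.
2. Choose pairwise non-neighboring candidates by $\Theta(\log M)$ rounds of the feedback rule below.
3. Remove the leaves of the chosen items from $U$, and call the remainder $U_\ell$.

Return the chosen items and the literals in $U_1$. A level-$\ell$ candidate is *missed* if all its leaves remain in $U_\ell$.

### The feedback rule

The following rule for choosing an independent set in a graph is due to Scott, Jeavons and Xu [SJX13]. Every vertex has a weight, initially $1/2$. In each round, every remaining vertex *beeps* independently with probability equal to its weight. A vertex that beeps while its neighbors are silent is chosen, and it leaves the graph together with its neighbors. Every other vertex halves its weight if a neighbor beeped, and otherwise doubles it, up to a maximum of $1/2$.

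We need a bound in terms of the degree. Such bounds are due to Ghaffari [G16, G17]. We include a proof for completeness, using the light and heavy vertices of [SJX13].

**Lemma 1.** *There are constants $\gamma,\theta\in(0,1)$ such that a vertex of degree $\Delta$ remains after $k$ rounds with probability at most $(200(\Delta+1))^\theta\gamma^k$.*

*Proof.* Let $w$ be the weight of the vertex $v$, and $D$ the total weight of its remaining neighbors. Put $\beta=1/200$ and $\Phi=(D+\beta)/\sqrt w$. Primes denote values one round later. Always $\Phi\ge\beta$ and $\Phi'\le2\sqrt2\,\Phi$, and initially $\Phi\le\Delta+1$. Call a vertex *light* if its neighbors have total weight at most $4$.

Suppose the light neighbors of $v$ have total weight at least $\beta/40$. One of them beeps with probability at least $1-e^{-\beta/40}$. Given the first that does, in a fixed order, all its neighbors are silent with probability at least $e^{-8}$. So $v$ leaves with probability at least $c_0=(1-e^{-\beta/40})e^{-8}$. It also leaves with probability at least $c_0$ if $w=1/2$ and $D<10\beta$.

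In the other cases we bound $\mathsf E\Phi'$, ignoring departures, which can only decrease it. A neighbor that is not light hears no beep with probability at most $e^{-4}$. Hence
$$\mathsf E(D'+\beta)\le0.55D+1.05\beta .$$
If $D\ge10\beta$, then $\mathsf E\Phi'\le0.6\sqrt2\,\Phi<0.9\Phi$. If $D<10\beta$, then $w\le1/4$, and $w$ doubles except with probability at most $1/20$. In that case
$$\mathsf E\Phi'\le\left(1.05/\sqrt2+2\sqrt2/20\right)\Phi<0.9\Phi .$$

Choose $\theta\in(0,1)$ with $(1-c_0)3^\theta<1$, and let $\gamma=\max\{(1-c_0)3^\theta,\,0.9^\theta\}$. By Jensen's inequality, each round multiplies the expectation of $\Phi^\theta\,\mathbf 1[v\text{ remains}]$ by at most $\gamma$. The lemma follows. ∎

### Implementation

**Theorem 1.** *Suppose the network is regular and has between $1$ and $M$ roots, none of them for $x$. Suppose that exactly the literals of $x$ are active and that the items share a clock. Then:*

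1. *BUILD($P$) takes $O(\log n)$ steps, creates $|P|-1$ items, and leaves a regular network with a root for $x$.*
2. *BORROW returns a parse in $O(\log(nM))$ steps. With probability at least $1-1/n$, its size is at most $2d\log(2n/d)$.*
3. *PACK returns a parse in $O(h^2\log M)$ steps. Each item is missed with probability at most $M^{-3}$.*
4. *Given two parses, the hub can select a smaller one $P$, toss a coin with bias $|P|/n$, and announce both outcomes to all items, in $O(\log n)$ steps.*

*Proof.* (1) At stage $\ell<L$, all members of $P$ have level at least $\ell$, and their numbers of leaves sum to $2^L$. So an even number of them have level $\ell$, and all of these are matched. Each join reduces $|P|$ by one, and a single root remains at the end. Every new item is this root or lies below it.

(2) We first note that the network can add. Let each literal send up a number, one bit per step, least significant bit first. Each join sends up the sum of its children's numbers, which requires only a carry bit. If the numbers have $O(\log n)$ bits, every root outputs the sum over its leaves within $O(\log n)$ steps.

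Let the active literals send $0$ and the others $1$. Each root then outputs its distance from $x$, and it remembers the position of the highest nonzero bit. The roots signal the hub after a delay proportional to this position, and the hub's echo of the first signal silences all later ones. The roots that did signal are the *contenders*. They are all at distance less than $2d$.

Next come $\lceil2\log M\rceil+L$ rounds of the standard elimination by coin tossing. Each contender signals with probability $1/2$, the hub echoes any signal, and silent contenders that hear the echo withdraw. At least one contender survives. Two given contenders both survive only if all their coins agree, so the survivor is unique with probability at least $1-1/n$. The hub can check uniqueness by having the survivors signal once more.

One upward pass tells each item whether all its leaves are active. The winner then sends a signal down. A recipient whose leaves are all active enters the parse. Any other join passes the signal on, and an inactive literal makes its twin enter.

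The size of this parse is one more than the number of joins in the winner's tree that have an inactive leaf. There are at most $\min(2d,n/2^\ell)$ such joins at level $\ell$. Write $\lceil\log d\rceil=\log d+u$ with $0\le u<1$. Since $2^u\le1+u$,
$$\sum_{\ell=1}^L\min(d,n/2^\ell)=d2^u-1+d\bigl(\log(n/d)-u\bigr)\le d\log(2n/d)-1 .$$
Doubling this and adding one gives the bound.

(3) The candidates of level $\ell$ are found by an upward pass from the uncovered literals. To simulate a round, let beeping candidates send the value $1$ down. Every lower item passes down the sum of its parents' values, truncated at $2$.

There is a unique path from an item to each of its leaves. So each literal receives the number of beeping candidates that contain it, truncated at $2$. These values are sent back up, with each join taking the maximum over its children. A silent candidate has a beeping neighbor exactly when it receives a positive value. A beeping candidate has one exactly when it receives $2$.

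Chosen items notify their leaves and neighbors in the same way. Thus a round takes $O(\ell)$ steps. The degrees are at most $2^hM\le2M\log M$, so by Lemma 1, $O(\log M)$ rounds make the probability of being missed at most $M^{-3}$.

(4) The members of a parse simultaneously send a signal down. From its arrival time, each active literal learns the level $\ell$ of the member containing it. It and its twin then send up the number $2^{L-\ell}$. Every root outputs $n$ times the size of the parse.

Do this for both parses at once. Reading the bits from least to most significant, the hub compares the two outputs with each other and with a uniform $Z\in\{0,\dots,n^2-1\}$, whose bits it draws as it goes. This takes constant memory, and $\Pr(Z<n|P|)=|P|/n$. An announcement travels down from the roots and across to the twins. ∎

## 4 Pattern Memorization and Recognition

**The algorithm.** Once at least one pattern is stored, a presentation is handled as follows.

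> **LEARN-ONCE(pattern $x$)**
>
> 1. The first sensor to fire wakes the hub, which predicts all sensors through the stored trees.
> 2. The active literals fire together, and firing propagates upwards. If a root fires, stop.
> 3. Run BORROW and PACK, and let $P$ be a smaller of the two parses.
> 4. With probability $|P|/n$, make a *fresh start*: replace $P$ by the trivial parse.
> 5. Run BUILD($P$).

In the *opening presentation*, when nothing is stored, BUILD runs in a loop. Literals take part as they become active, and an unmatched item waits for the next pass.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $0<\varepsilon<1$. Consider any sequence of $J$ presentations showing $m\le M$ distinct patterns $x_1,\dots,x_m$, numbered by first appearance. Suppose that:*

- *the opening presentation lasts at least $c\log n+\ln(2n/\varepsilon)/p$ steps;*
- *every later presentation lasts at least $c\log n+\ln(2J/\varepsilon)/(pn)$ steps, plus $c\log M(\log\log M)^2$ extra steps if its pattern is new.*

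*Then there is an event of probability at least $1-\varepsilon$, depending only on the spontaneous firing times of the sensors, conditional on which the following hold.*

**(a)** *The first presentation of $x_t$ creates an item $I(x_t)$ of level $\log n$ whose leaf set is $x_t$. It fires in every later presentation of $x_t$, when all other firing joins have lower level. It fires for no other pattern.*

**(b)** *A first presentation creates at most $n-1$ items, and a repeated presentation creates none. No $I(x_t)$ ever takes part in a PJOIN.*

**(c)** *For $m$ larger than an absolute constant, with probability at least $1-4/m$, at most $41\,mn/\log m$ items are created in all.*

**(d)** *For $t\ge2$, let $d_t$ be the Hamming distance from $x_t$ to the nearest earlier pattern. The expected number of items created for $x_t$ is at most $4d_t\log(2n/d_t)$.*

*If PACK is omitted, then (a), (b) and (d) hold with only $c\log M$ extra steps. If steps 3 and 4 are replaced by taking the trivial parse, then (a) and (b) hold for every $m$ with no extra steps.*

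**Remark 1.** By (b) and (c), the expected total is $O(mn/\log m)$ throughout the range $2\le m\le M$. When $m=2^{\Omega(n)}$, this is a constant number of items per pattern.

**Remark 2.** The last variant gives all three conclusions of [PV14, Theorem 2] after a single presentation, with presentation lengths of the same order. The extra steps pay only for the savings in memory.

For comparison, LEARN as specified makes a level-$\ell$ item wait at least $2\ell+2$ steps before it is joined. Its opening presentation therefore takes at least $\sum_{\ell<L}(2\ell+2)>\log^2n$ steps, a cost not included in the time bound stated there. For $M$ polynomial in $n$, our extra term is $o(\log^2n)$.

**What PACK leaves uncovered.** We prepare for (c) with two lemmas. In both, the spontaneous firing times are fixed, and every presentation is assumed to run to completion.

For $t\ge2$, let $\sigma_t=|P|/n$ for the parse chosen for $x_t$ in step 3. Call $t$ *fresh* if step 4 makes a fresh start. Given everything before that coin, this has probability $\sigma_t$.

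Let $U_{t,\ell}$ be the set $U_\ell$ in the run of PACK on $x_t$. Let $Y_{t,\ell}$ be the number of items missed at level $\ell$, and put $Y_t=\sum_\ell Y_{t,\ell}$. Throughout, $s$ denotes $2^\ell$.

Form $V_{t,\ell}$ from $U_{t,\ell}$ by deleting the leaves of the missed level-$\ell$ items, and then deleting everything if fewer than $s$ literals remain. Thus $V_{t,\ell}$ is empty or has at least $s$ elements, and it contains the leaf set of no existing level-$\ell$ item. Since $|U_{t,\ell}|$ is a multiple of $s$, nothing is deleted when $Y_{t,\ell}=0$. Therefore
$$|U_{t,\ell}|\le|V_{t,\ell}|+2sY_{t,\ell}.$$

Set $U_{t,h+1}=x_t$ and $U_{t,0}=\emptyset$. PACK returns $(|U_{t,\ell+1}|-|U_{t,\ell}|)/2^\ell$ items of level $\ell$, for $0\le\ell\le h$. Summing by parts,
$$\sigma_t\le2^{-h}+\sum_{\ell=1}^h\frac{|U_{t,\ell}|}{2^\ell n}\le2^{-h}+\sum_{\ell=1}^h\frac{|V_{t,\ell}|}{2^\ell n}+\frac{2Y_t}{n}.\tag{1}$$

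The sets $V_{t,\ell}$ depend on all the earlier random choices. We deal with this by a statement that covers every set of literals at once. For a subset $W$ of a pattern, write
$$\pi_s(W)=\binom{|W|}{s}\Big/\binom ns .$$

**Lemma 2.** *With probability at least $1-2^{-n}$, the following holds for every $t$, every $1\le\ell\le L$ and every set $V$ of literals. If no level-$\ell$ item created before $x_t$ appears has all its leaves in $V$, then*
$$\sum_{\tau<t,\ \tau\text{ fresh}}\pi_s(V\cap x_\tau)\le3s .$$

*Proof.* Fix $V$ and $\ell$. Condition on the history up to a fresh start at $\tau$. By symmetry, the leaf sets of the new level-$\ell$ items form a uniformly random partition of $x_\tau$ into $n/s$ blocks of size $s$. We claim that
$$\Pr(\text{no block lies in }V)\le\bigl(1-\pi_s(V\cap x_\tau)\bigr)^{n/s}\le\exp\Bigl(-\frac ns\,\pi_s(V\cap x_\tau)\Bigr).\tag{2}$$

To see this, fix the blocks and instead let $V\cap x_\tau$ be a uniformly random subset of its size. Let $\xi_i$ indicate that the $i$th literal of $x_\tau$ is outside $V$. Then $\xi$ is a uniformly random permutation of a fixed vector. Such a vector is negatively associated [JP83]. In particular, $\mathsf E\prod_jf_j\le\prod_j\mathsf Ef_j$ whenever the $f_j$ are nonnegative nondecreasing functions of disjoint sets of its coordinates. Taking $f_j$ to be the maximum of $\xi_i$ over the $j$th block gives (2).

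Now let $Z_t=0$ if some fresh start $\tau\le t$ has produced a block inside $V$, and otherwise let
$$Z_t=\exp\Bigl(\frac ns\sum_{\tau\le t,\ \tau\text{ fresh}}\pi_s(V\cap x_\tau)\Bigr).$$
By (2), this is a nonnegative supermartingale with $Z_1=1$. By the maximal inequality, it ever exceeds $e^{3n}$ with probability at most $e^{-3n}$. A union bound over $V$ and $\ell$ gives a failure probability of at most $4^nLe^{-3n}\le2^{-n}$. ∎

Large uncovered sets must overlap, so there cannot be many of them.

**Lemma 3.** *Let $Q>1$ and $\delta_\ell=e\sqrt2\,Q^{-1/(2s)}$. On the event of Lemma 2, for each $1\le\ell\le h$, at most $7sQ$ fresh indices $t$ have $|V_{t,\ell}|>\delta_\ell n$.*

*Proof.* Let $W_1,\dots,W_r$ be these sets $V_{t,\ell}$, in order of $t$. Each has at least $s$ elements. From $\binom vs\ge(v/s)^s$ for $v\ge s$, and $\binom ns\le(en/s)^s$, we get
$$\pi_s(W_j)\ge(\delta_\ell/e)^s=\sqrt{2^s/Q}.$$

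Each $W_i$ is contained in the pattern of its own fresh start. So Lemma 2, applied to $V=W_j$, gives $\sum_{i<j}\pi_s(W_i\cap W_j)\le3s$. Including the diagonal terms,
$$\sum_{i,j}\pi_s(W_i\cap W_j)\le r(1+6s)\le7sr .$$

There are $2^s\binom ns$ sets $B$ of $s$ literals on distinct coordinates. Let $N(B)$ be the number of $j$ with $B\subseteq W_j$. Then
$$\sum_BN(B)=\binom ns\sum_j\pi_s(W_j),\qquad\sum_BN(B)^2=\binom ns\sum_{i,j}\pi_s(W_i\cap W_j).$$
The Cauchy–Schwarz inequality now yields
$$\frac{r^22^s}{Q}\le\Bigl(\sum_j\pi_s(W_j)\Bigr)^2\le2^s\sum_{i,j}\pi_s(W_i\cap W_j)\le2^s\cdot7sr .$$
Hence $r\le7sQ$. ∎

*Proof of Theorem 2.*

*Timing.* Draw the spontaneous firing times in advance. Except with probability $\varepsilon/2$, all sensors fire within $\lceil\ln(2n/\varepsilon)/p\rceil$ steps in the opening presentation. Except with probability $\varepsilon/2$, in every later presentation some sensor fires within $\lceil\ln(2J/\varepsilon)/(pn)\rceil$ steps. Fix any firing times with these two properties. All other random choices are independent of them.

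A literal recognizes the opening presentation because, when it becomes active, neither it nor its twin has a parent. The literals time the loop of BUILD from step zero, and a new item infers the current stage from its level. Once all sensors have fired, the parentless items above and including the active literals form a parse of $x_1$. By the argument for Theorem 1(1), the next full pass completes a root. This takes $O(\log n)$ further steps, and the tree has $n-1$ joins.

In a later presentation, assume inductively that the network is regular and has one root for each pattern seen. When a sensor fires, both its literals send a wake-up signal, which idle items forward upwards. One of the two lies below a root, so the hub wakes within $L+O(1)$ steps.

The hub then sends a prediction down. By regularity, it reaches every join of level $\ell$ exactly $L-\ell+1$ steps later, and it reaches at least one literal of each coordinate. That literal informs its twin and predicts its sensor. Now exactly the literals of the presented pattern are active. Every item can also set its clock from its level and the arrival of the prediction. Items with a running clock discard wake-up signals, so none of these survive.

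In step 2, an item fires exactly when all its leaves are active. The hub hears whether a root fired and announces the result. So far $O(\log n)$ steps have passed since the first sensor fired. By Theorem 1, steps 3–5 fit in a fixed schedule of $O(\log n+h^2\log M)$ steps and preserve regularity. At the end, all items erase their marks and become idle. Thus every presentation runs to completion if $c$ is large enough.

*Parts (a) and (b).* A root fires exactly when its own pattern is presented. So a repeated pattern stops at step 2, and a new pattern receives one root at a cost of at most $n-1$ items. All other joins have level less than $L$, and roots never ask to be paired.

*Part (d).* If step 3 selects a parse of size $K$, the expected number of new items is
$$K-1+\frac Kn(n-K)\le2K-1 .$$
By Theorem 1(2), $K\le2d_t\log(2n/d_t)$ except with probability $1/n$. The exceptional case adds less than $1$ to the expectation.

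The same arguments, with the shorter schedules, prove the claims about the two variants.

*Part (c).* Put $A=\sum_{t\ge2}\sigma_t$, and let $R$ be the number of fresh indices. At most $n(1+A+R)$ items are created.

Take $Q=m/\log^3m$ in Lemma 3, with $m$ large enough that $Q>1$. If $s\ge\log m$, then $Q^{-1/(2s)}\ge1/\sqrt2$, and so $\delta_\ell>1$. This applies in particular to all $\ell>h$.

Call $t$ *hard* if $|V_{t,\ell}|>\delta_\ell n$ for some $1\le\ell\le h$. Whether $t$ is hard is determined before the coin of step 4. Let $H$ be the number of indices that are both hard and fresh. Only levels with $s<\log m$ can make an index hard. Summing Lemma 3 over these levels, we have, except with probability $2^{-n}\le1/m$,
$$H\le14Q\log m.\tag{3}$$

An indicator $X$ with conditional mean $\mu$ satisfies $\mathsf Ee^{X-2\mu}\le1$ and $\mathsf Ee^{\mu/2-X}\le1$. Apply the first inequality successively to the indicators of "fresh", and the second to those of "hard and fresh". By Markov's inequality, each of the following fails with probability at most $1/m$:
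$$R\le2A+\ln m,\qquad\sum_{t\text{ hard}}\sigma_t\le2H+2\ln m.\tag{4}$$

There are fewer than $mn$ joins, so Theorem 1(3) gives $\mathsf E\sum_tY_t\le m^2nM^{-3}\le n/m$. Except with probability $1/m$,
$$\sum_tY_t\le n.\tag{5}$$

Suppose (3)–(5) all hold, which has probability at least $1-4/m$. If $t$ is not hard, then (1) and $2^{-h}=\sum_{\ell>h}2^{-\ell}$ give
$$\sigma_t\le\sum_{\ell\ge1}2^{-\ell}g(2^{-\ell})+\frac{2Y_t}n,\qquad g(u)=\min\bigl(1,\,e\sqrt2\,Q^{-u/2}\bigr).$$
The function $g$ is nonincreasing, so the $\ell$th term is at most twice its integral over $[2^{-\ell-1},2^{-\ell}]$. Hence
$$\sum_{\ell\ge1}2^{-\ell}g(2^{-\ell})\le2\int_0^\infty g(u)\,du=\frac{8+2\ln2}{\ln Q}<\frac{13.6}{\log Q}.$$
Adding the hard indices,
$$A\le\frac{13.6\,m}{\log Q}+2+28Q\log m+2\ln m=(13.6+o(1))\frac m{\log m},$$
where the $o(1)$ term depends on $m$ alone. The number of items is at most
$$n(1+3A+\ln m)\le(40.8+o(1))\frac{mn}{\log m}.$$
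This proves (c). ∎

## 5 A Matching Lower Bound

An *online learner* is any randomized procedure that sees patterns one at a time and adds joins to its network. It never changes the children of an existing item. At the end of each presentation, it must have an item whose leaf set is the pattern presented. It may use unlimited computation, choose which items to join, join overlapping items, and create items in advance.

**Theorem 3.** *Let $4\le m\le2^n$. On $m$ independent uniformly random patterns, every online learner creates in expectation at least*
$$\max\left\{\frac{mn}{36\log m},\ \ \frac{mn}{\log m+\log\log m+6}-2m\right\}$$
*items.*

*Proof.* We use a counting argument of the kind familiar from circuit complexity. Put $b=\log m+\log\log m+6$, $\kappa=n/b$ and $N=(m+2)n$. For $m\ge4$ we have $b\le4.5\log m$, and so
$$e(m+2)b\le32\,m\log m=2^{b-1}.$$

Call presentation $t$ *cheap* if, when it begins, at most $mn$ joins exist and its pattern is the union of the leaf sets of at most $\kappa$ existing items. If at most $mn$ joins exist, there are at most $N$ items including the literals. The number of such unions is then at most
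$$\sum_{j\le\kappa}\binom Nj\le(eN/\kappa)^\kappa\le2^{(b-1)\kappa}=2^{n-\kappa}.$$
The pattern is independent of the existing network, so $t$ is cheap with probability at most $2^{-\kappa}$.

Consider the item representing this pattern. If it is new, let $k$ count it and the new joins below it. These joins have $2k$ child positions, of which at least $k-1$ are filled by new joins. So the pattern is a union of the leaf sets of at most $k+1$ old items. If the item is old, the same holds with $k=0$.

It follows that either the learner creates more than $mn$ joins in all, or every presentation that is not cheap creates at least $\lfloor\kappa\rfloor$. In both cases the total is at least $\lfloor\kappa\rfloor$ times the number of presentations that are not cheap. Its expectation is at least
$$m\lfloor\kappa\rfloor(1-2^{-\kappa})\ge m(\kappa-2),$$
which is the second bound.

Each distinct pattern also needs its own join, and the expected number of distinct patterns is at least $m-\binom m2 2^{-n}\ge m/2$. Finally,
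$$\max(\kappa-2,\,1/2)\ge\kappa/8\ge n/(36\log m),$$
which gives the first bound. ∎

Thus, in the worst case, random pairing costs only a constant factor compared with complete control over the joins.

## 6 Some Remarks on Control

Theorem 2 concerns a new algorithm in the item-level model of Section 2. It does not assert that LEARN itself has these properties.

**Mechanisms shared with LEARN.** Upward and downward connections are created by PJOIN. Signals other than firing can be carried by the predictive part of an item, with different signals assigned to different time slots. Synaptic memory distinguishes parents from children, and the summed potential distinguishes one sender from several. LEARN also assumes that an item can wait for a time depending on its level, make a random choice as a unit, and then act on its own initiative. We use these abilities more often, and with a larger state diagram.

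**Additional demands.** The connections between twins, and between the roots and the hub, are instances of Valiant's LINK. They add $O(n+m)$ links in all.

The more serious demand is synchrony. The neuroidal model has a global clock, but [PV14] argues that an algorithm should rely on it for only a few consecutive steps. LEARN-ONCE relies on it throughout the processing of a pattern. The item clocks are reset by the prediction in step 1, so they need not agree from one presentation to the next.

**Slower pairing.** If items asking to be paired are sampled with probability $q<1$, each stage of BUILD can be repeated until its level is exhausted. By symmetry the resulting matching is still uniform. Only the time for BUILD changes.

## 7 Conclusion and Further Work

Randomly paired joins suffice to memorize arbitrary patterns in one presentation, with the least possible height and, up to a constant factor, the least possible number of items. We leave three questions open.

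- **The constant.** When $m\to\infty$ and $\log m=o(n)$, the optimal coefficient of $mn/\log m$ under random pairing lies between $1$ and $41$. Is it strictly greater than $1$?
- **Time and synchrony.** Can the optimal number of items be reached with $O(\log n)$ steps per new pattern, or with only short stretches of synchronized activity?
- **Structured environments.** Part (d) exploits closeness to a single earlier pattern. Is there a comparable guarantee for patterns assembled from large parts of several earlier ones?
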